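\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}

\title{Event-triggered versus Continuous Consensus: Sharp Comparisons for Symmetric and Asymmetric Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far centralized event-triggered consensus of single integrators can fall behind continuous control started from the same state. We allow all triggering times that respect the self-triggered bound of Yi, Lu and Chen with parameter $\gamma\in(0,1]$. For $\gamma=1$ these are exactly the triggering times under which the weighted quadratic disagreement never increases. On every connected symmetric graph and at every time, the disagreement is at most $(1-\gamma/2)e^{\gamma/(2-\gamma)}\le e/2$ times that of continuous control, and this constant is best possible. On strongly connected digraphs no such constant exists. There, if continuous control reaches a fraction $\eta$ of the initial disagreement, the triggered system reaches any fraction above $\gamma/2+(1-\gamma/2)\eta$ within a graph-independent multiple of the same time, and this fails for every fraction below that value. The worst-case relative distance between the two trajectories has order $\gamma$ in the symmetric case and $\sqrt\gamma$ in the asymmetric case. The upper bounds for digraphs extend, in a graph-dependent norm, to reducible topologies with a spanning tree.
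\end{abstract}

\section{Introduction}
Event-triggered and self-triggered control replace the consensus protocol $\dot x=Lx$ by a feedback that is held constant between triggering times, see \cite{Tab,DFJ} and the survey \cite{NGC}. The triggering times are usually chosen so that a Lyapunov function keeps decreasing. This ensures consensus, but says little about how much of the behavior of the continuous protocol survives.

In \cite{YLC}, Yi, Lu and Chen give centralized rules for digraphs with a spanning tree. Their simplest state-dependent rule (Theorem 6 there) holds the control for at most a fraction $\gamma$ of the time after which the disagreement would start to grow. In their simulations, the triggered system reaches a given accuracy \emph{earlier} than continuous control, and earlier still when $\gamma$ is increased. Their rate estimates, in contrast, deteriorate as $\gamma$ grows. This suggests the following question. \emph{From the same initial state, how far can the triggered system fall behind continuous control, uniformly over all networks?}

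We have not found this question treated in the literature. The rates in \cite{YLC}, and those for distributed triggering in \cite{NC}, are expressed through the symmetrized Laplacian. They ignore the direction of the initial state, and on digraphs such rates can be far from the truth even for continuous control \cite{EL}. In \cite{NO}, the authors design a trigger that keeps an accumulated quadratic cost within a prescribed factor of all-time communication, which is not a comparison at each time.

The closest results concern Euler schemes, since centralized triggering is the explicit Euler method with steps $\tau_k=t_{k+1}-t_k$. The inequalities of Chernoff and Kobayashi are surveyed in \cite{PS}. The version for explicit variable steps, due to Vigeral \cite[Corollary 3.12]{Vig}, bounds the error by $\|Lx(0)\|(\sum_k\tau_k^2)^{1/2}$. It relies on nonexpansive steps, which are ensured here by $\tau_k\le1/\max_i|L_{ii}|$. The rule of \cite{YLC} can exceed this limit by an arbitrarily large factor.

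In this paper, we answer the question for all triggering times permitted by that rule. Firstly, for connected symmetric graphs, we find the exact worst-case ratio of the two disagreements (Theorem \ref{thm1}). Secondly, for strongly connected digraphs, we show that the ratio is unbounded, and we find the exact level down to which the triggered system keeps pace with continuous control (Theorem \ref{thm2} and Corollary \ref{cor1}). This level increases with $\gamma$, so the trend observed in \cite{YLC} can be reversed. Finally, we determine the order of the distance between the trajectories in both cases (Theorems \ref{thm3} and \ref{thm4}). For this purpose we prove an inequality of Chernoff type with no restriction on the steps. Our proofs for digraphs use a random clock, an idea adapted from the uniformization of Markov chains \cite{Jen}.

Section 2 fixes the setting. Section 3 compares the disagreements and Section 4 the trajectories. Section 5 contains the examples that prove sharpness, and Section 6 concludes.

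\section{Preliminaries}
Let $\mathcal G$ be a digraph on $m\ge2$ agents, in which agent $i$ listens to agent $j\ne i$ with weight $a_{ij}\ge0$. Its Laplacian $L$ has entries $L_{ij}=a_{ij}$ and $L_{ii}=-\sum_{j\ne i}a_{ij}$. Except in Section 3.3, $\mathcal G$ is strongly connected. Then there is a positive vector $\xi$ with $\xi^\top L=0$ and $\xi^\top\mathbf 1=1$. Put
\[
\cH=\{v\in\mathbb R^m:\xi^\top v=0\},\qquad \langle u,v\rangle=\sum_i\xi_iu_iv_i,\qquad A=-L|_{\cH}.
\]
The form $\cE(v)=\langle Av,v\rangle=\frac12\sum_{i,j}\xi_ia_{ij}(v_i-v_j)^2$ is positive definite on $\cH$, so $e^{-tA}$ is a contraction for $t\ge0$. If $\mathcal G$ is symmetric, then $A$ is self-adjoint.

Given triggering times $0=t_0<t_1<\cdots$ tending to infinity, we compare
\[
\dot x(t)=Lx(t_k),\quad t\in[t_k,t_{k+1}),\qquad\text{with}\qquad x_c(t)=e^{tL}x(0).
\]
Both systems preserve $\nu=\xi^\top x(0)$. Write $z=x-\nu\mathbf 1$ and $y=x_c-\nu\mathbf 1$, and define the disagreements
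\[
V(t)=\tfrac12\|z(t)\|^2,\qquad V_c(t)=\tfrac12\|y(t)\|^2 .
\]
With $z_k=z(t_k)$ and $\tau_k=t_{k+1}-t_k$, we have $\Delta_k:=z_{k+1}-z_k=-\tau_kAz_k$ and $y(t)=e^{-tA}z_0$.

\begin{definition}
Let $0<\gamma\le1$. The triggering times are $\gamma$-admissible if
\begin{equation}\label{adm}
\tau_k\|Az_k\|^2\le\gamma\,\cE(z_k)\qquad\text{for all }k.
\end{equation}
The maximal rule chooses $\tau_k$ so that equality holds.
\end{definition}

For $\gamma<1$, (\ref{adm}) is the condition in \cite[Theorem 6]{YLC}. On a fixed graph the steps of the maximal rule are bounded away from zero, since $\cE$ is positive definite. On $[t_k,t_{k+1})$ we have $\dot V=-\cE(z_k)+(t-t_k)\|Az_k\|^2$. Hence \emph{every} centralized rule that keeps $V$ nonincreasing is $1$-admissible. This includes the event-triggered rules of \cite[Theorem 1 and Corollary 1]{YLC}.

Since $\|z_k\|^2-\|z_{k+1}\|^2=2\tau_k\cE(z_k)-\|\Delta_k\|^2$, condition (\ref{adm}) gives
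\begin{equation}\label{energy}
\frac1\gamma\sum_{k<n}\|\Delta_k\|^2\le\sum_{k<n}\tau_k\cE(z_k)\le\frac{\|z_0\|^2-\|z_n\|^2}{2-\gamma},
\end{equation}
with equalities for the maximal rule. Shortening the last step preserves (\ref{adm}). Therefore, to prove a bound at a time $t>0$, we may and always do assume $t=t_n$.

Let $\zeta_0,\zeta_1,\dots$ be independent exponential random variables of mean one, and define the random clock
\[
S_0=0,\qquad S_{k+1}=S_k+\tau_k\zeta_k .
\]
The clock is only a device of proof; the $\tau_k$ and $z_k$ are not random.

\begin{lemma}\label{clock}
For $n\ge1$, $S_n$ has mean $t_n$ and a log-concave density. Moreover,
\[
1/e\le\Prob(S_n\le t_n)\le1-1/e,\qquad \Prob(S_n\le T)\le T/t_n\quad(T\ge0).
\]
\end{lemma}
\begin{proof}
Convolutions of log-concave densities are log-concave, and a log-concave density puts mass at least $1/e$ on each side of its mean (Gr\"unbaum's inequality); see \cite{LV} for both facts. The last bound is standard in reliability theory. By lack of memory, $\E[S_n-T\mid S_n>T]\le t_n$, and so $t_n\le T+t_n\Prob(S_n>T)$.
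\end{proof}

\noindent{\bf Notations}: $\|\cdot\|$ is the norm of $\langle\cdot,\cdot\rangle$ or the induced operator norm, and $\mathbf 1$ is the all-ones vector. We write $\E[X;B]$ for the expectation of $X$ times the indicator of the event $B$.

\section{Comparison of disagreements}
\subsection{Symmetric topology}
An admissible step may amplify the fast modes by an arbitrarily large factor, so the two systems cannot be compared mode by mode. We use instead a Lyapunov function that depends on the remaining time. Put
\[
u_0=\frac{\gamma}{2(2-\gamma)}\le\frac12,\qquad
C_\gamma=\max_{u\ge0}\,(1-(2-\gamma)u)e^{2u}=\Big(1-\frac\gamma2\Big)e^{\gamma/(2-\gamma)} .
\]
The maximum is attained at $u_0$, and $C_\gamma\le C_1=e/2$. Define
\[
\psi(u)=\begin{cases}1-(2-\gamma)u,&0\le u\le u_0,\\ C_\gamma e^{-2u},&u\ge u_0.\end{cases}
\]
The line is tangent to the exponential at $u_0$, where $\psi=1-\gamma/2$. Thus $\psi$ is positive, decreasing, convex and $C^1$, and
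\begin{equation}\label{psi}
1-(2-\gamma)u\le\psi(u)\le C_\gamma e^{-2u},\quad(\log\psi)'\ge-2,\quad-4\le(\log\psi)''\le0\ \ (u\ne u_0).
\end{equation}

\begin{lemma}\label{key}
For all $r,s\ge0$,
\[
\psi(rs+s)-\psi(rs)(1-s)^2\ge\frac{\psi(r)}{1+2er}\,s(\gamma-s).
\]
\end{lemma}
\begin{proof}
(1) Let $s\le1$ and $R=\psi(rs+s)/\psi(rs)$. By (\ref{psi}), $R\ge e^{-2s}$. Since $e^{-2s}\ge(1-s)/(1+s)$, we get
\begin{equation}\label{R1}
R-(1-s)^2\ge s^2e^{-2s}.
\end{equation}
This settles the range $\gamma\le s\le1$. Next,
\[
\log R-\log\psi(s)=\int_0^{rs}\!\!\int_0^s(\log\psi)''(u+v)\,dv\,du\ge-4rs^2 .
\]
Hence $R\ge\psi(s)-4rs^2\psi(s)$, and (\ref{psi}) gives
\begin{equation}\label{R2}
R-(1-s)^2\ge s(\gamma-s)-2er\,s^2e^{-2s}.
\end{equation}
Adding $2er$ times (\ref{R1}) to (\ref{R2}) yields $(1+2er)(R-(1-s)^2)\ge s(\gamma-s)$. As $\psi(rs)\ge\psi(r)$, this settles the range $s\le\gamma$.

(2) Let $s>1$. Since $s-\gamma\ge s-1$, it suffices to show $\psi(rs)(s-1)(1+2er)\le s\psi(r)$. This is clear for $r=0$. For $r>0$, put $w=r(s-1)$. The claim becomes
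\begin{equation}\label{R3}
\frac{\psi(r+w)}{\psi(r)}\,w(1+2er)\le r+w .
\end{equation}
If $r\ge1/2$, the quotient equals $e^{-2w}$, and (\ref{R3}) follows from $2ewe^{-2w}\le1$.

If $r\le1/2$, the quotient is at most $\psi(w)$, because $\log\psi$ is concave and vanishes at $0$. The inequality $\psi(w)w(1+2er)\le r+w$ is affine in $r$ and holds at $r=0$. So it remains to check it at $r=1/2$, where it reads
\[
(1+e)\,w\psi(w)\le\tfrac12+w .
\]
For $w\ge1/2$, use $w\psi(w)\le\frac e2we^{-2w}\le\frac14$. For $w\le1/2$, convexity and $\psi(1/2)\le1/2$ give $\psi(w)\le1-w$. It is then enough that $(1+e)w^2-ew+\frac12\ge0$, which holds because $e^2<2(1+e)$.
\end{proof}

The coefficient on the right-hand side of Lemma \ref{key} does not depend on $s$. This lets us sum over the modes and apply (\ref{adm}).

\begin{theorem}\label{thm1}
Suppose that $\mathcal G$ is symmetric and connected, and that the triggering times are $\gamma$-admissible. Then, for every initial state and every $t\ge0$,
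\[
V(t)\le\Big(1-\frac\gamma2\Big)e^{\gamma/(2-\gamma)}\,V_c(t)\le\frac e2\,V_c(t).
\]
For each $\gamma$ the first constant is best possible, even for three agents under the maximal rule.
\end{theorem}
\begin{proof}
Let $t=t_n$ and $W_k=\langle\psi((t_n-t_k)A)z_k,z_k\rangle$. For each eigenvalue $\lambda$ of $A$, apply Lemma \ref{key} with $r=(t_n-t_{k+1})/\tau_k$ and $s=\tau_k\lambda$. Multiplying by the squared coordinates of $z_k$ in an orthonormal eigenbasis and summing, we obtain
\[
W_k-W_{k+1}\ge\frac{\psi(r)}{1+2er}\big(\gamma\tau_k\cE(z_k)-\tau_k^2\|Az_k\|^2\big)\ge0 .
\]
Thus $\|z_n\|^2=W_n\le W_0\le C_\gamma\|e^{-t_nA}z_0\|^2$ by (\ref{psi}). Sharpness is proved in Example 1.
\end{proof}

\begin{remark}
The proof only needs $A$ to be self-adjoint and positive definite. Take $f(v)=\frac12v^\top Hv$ with $H$ positive definite, $A=H$, and the inner product $u^\top Hv$. The maximal rule with $\gamma=1$ is then steepest descent with exact line search. So after any number of steps, its objective value is at most $e/2$ times that of the gradient flow at the time equal to the sum of the step sizes.
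\end{remark}

\subsection{Asymmetric and irreducible topology}
On a digraph, holding the control can move disagreement from a well damped mode into an oscillating mode that is hardly damped. To bound this effect, we write the continuous trajectory as an average of the triggered one. Fix $n\ge1$ and define
\[
Z(s)=\begin{cases}z_k,&S_k\le s<S_{k+1},\ k<n,\\ e^{-(s-S_n)A}z_n,&s\ge S_n.\end{cases}
\]
For $k<n$ let $\pi_k(s)=\Prob(S_k\le s<S_{k+1})$. The density of $S_{k+1}$ is $\pi_k/\tau_k$, so
\[
\frac d{ds}\E Z(s)=\sum_{k<n}\pi_k(s)\frac{z_{k+1}-z_k}{\tau_k}-A\,\E[Z(s);S_n\le s]=-A\,\E Z(s).
\]
Since $Z(0)=z_0$, it follows that
\begin{equation}\label{unif}
y(s)=\E Z(s),\qquad s\ge0 .
\end{equation}

\begin{theorem}\label{thm2}
Suppose that $\mathcal G$ is strongly connected and that the triggering times are $\gamma$-admissible. Then, for every initial state and all $T\ge0$ and $t>0$,
\begin{equation}\label{main2}
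\Big(1-\frac Tt\Big)V(t)\le\frac\gamma2\,V(0)+\Big(1-\frac\gamma2\Big)V_c(T).
\end{equation}
\end{theorem}
\begin{proof}
Let $t=t_n$. As $\cE$ is convex, (\ref{unif}) gives
\[
\|z_0\|^2-\|y(T)\|^2=2\int_0^T\cE(y(s))\,ds\le2\,\E\int_0^T\cE(Z(s))\,ds .
\]
The interval $[S_k,S_{k+1})$ has mean length $\tau_k$. The part of the integral after $S_n$ is present only if $S_n\le T$, and $2\int_0^\infty\cE(e^{-uA}z_n)\,du=\|z_n\|^2$. By (\ref{energy}) and Lemma \ref{clock},
\begin{align*}
\|z_0\|^2-\|y(T)\|^2&\le2\sum_{k<n}\tau_k\cE(z_k)+\Prob(S_n\le T)\|z_n\|^2\\
&\le\frac{\|z_0\|^2-\|z_n\|^2}{1-\gamma/2}+\frac Tt\|z_n\|^2 .
\end{align*}
Multiplying by $1-\gamma/2\le1$ and rearranging proves (\ref{main2}).
\end{proof}

For $z_0\ne0$ and $\varepsilon,\eta\in(0,1)$, let $\mathcal T(\varepsilon)$ be the first time with $V\le\varepsilon V(0)$, and let $\mathcal T_c(\eta)$ be the first time with $V_c\le\eta V(0)$.

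\begin{corollary}\label{cor1}
Let $\varepsilon_*=\gamma/2+(1-\gamma/2)\eta$.
\begin{enumerate}
\item If $\varepsilon>\varepsilon_*$, then $\mathcal T(\varepsilon)\le\frac{\varepsilon}{\varepsilon-\varepsilon_*}\mathcal T_c(\eta)$ for every strongly connected digraph, every $z_0\neq0$ and all $\gamma$-admissible triggering times.
\item If $\varepsilon<\varepsilon_*$, then $\mathcal T(\varepsilon)/\mathcal T_c(\eta)$ is unbounded over digraphs and initial states, even for balanced strongly connected digraphs under the maximal rule.
\end{enumerate}
\end{corollary}
\begin{proof}
If $t>0$ and $V(t)>\varepsilon V(0)$, then (\ref{main2}) with $T=\mathcal T_c(\eta)$ gives $1-T/t\le\varepsilon_*/\varepsilon$. This proves the first part. The second is proved in Example 2.
\end{proof}

\begin{remark}
Since $\eta<\varepsilon_*$, the second part applies to $\varepsilon=\eta$. However small $\gamma$ is, the triggered system can take arbitrarily many times longer than continuous control to reach the same accuracy. On symmetric graphs, Theorem \ref{thm1} gives $\mathcal T(C_\gamma\eta)\le\mathcal T_c(\eta)$ whenever $C_\gamma\eta<1$.
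\end{remark}

\subsection{Asymmetric and reducible topology}
Now let $\mathcal G$ merely have a spanning tree. Write $L=[L^{p,q}]_{p,q=1}^K$ in block upper triangular form, where the blocks correspond to the strongly connected components and the root component is last. Let $\xi^p$ be the vector $\xi$ of the $p$-th component taken alone, with inner product $\langle\cdot,\cdot\rangle_p$. Put $\nu=(\xi^K)^\top x^K(0)$ and $\cH=\{v:(\xi^K)^\top v^K=0\}$, and define $A$, $z$ and $y$ as before.

The form $\cE_p(u)=-\langle L^{p,p}u,u\rangle_p$ is positive definite for $p<K$ by \cite[Property 2]{YLC}. For $p=K$ it is positive definite on $\{u:(\xi^K)^\top u=0\}$. The blockwise rule of \cite[Theorem 8]{YLC} requires
\begin{equation}\label{block}
\tau_k\|L^{p,p}z^p_k\|_p^2\le\gamma\,\cE_p(z_k^p),\qquad p=1,\dots,K .
\end{equation}

\begin{corollary}\label{cor2}
Suppose that $\mathcal G$ has a spanning tree and $0<\gamma<\gamma'\le1$. For all sufficiently small $\delta>0$, depending on $\mathcal G$, $\gamma$ and $\gamma'$, the following holds in the norm $\|v\|^2=\sum_p\delta^{2(K-p)}\|v^p\|_p^2$. The form $\cE$ is positive definite, and (\ref{block}) implies (\ref{adm}) and (\ref{main2}) with $\gamma'$ in place of $\gamma$.
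\end{corollary}
\begin{proof}
Write $A=A_0+B$, where $A_0$ is the block diagonal part, and let $\cE_0(v)=\langle A_0v,v\rangle$. There is $a>0$, independent of $\delta$, with $\cE_0(v)\ge a\|v\|^2$, and hence $\|A_0v\|\ge a\|v\|$. In the coordinates $\delta^{K-p}v^p$, the block $L^{p,q}$ is multiplied by $\delta^{q-p}$. So $b=\|B\|/a\to0$ as $\delta\to0$.

For $b<1$ we have $\cE\ge(1-b)\cE_0$ and $\|Av\|\le(1+b)\|A_0v\|$. The weighted sum of (\ref{block}) is $\tau_k\|A_0z_k\|^2\le\gamma\cE_0(z_k)$. Thus (\ref{adm}) holds with parameter $\gamma(1+b)^2/(1-b)$, which is at most $\gamma'$ for small $\delta$. The proof of Theorem \ref{thm2} uses only (\ref{adm}) and the positivity of $\cE$.
\end{proof}

\begin{remark}
This norm discounts the followers. We do not claim a bound in the unweighted norm.
\end{remark}

\section{Comparison of trajectories}
\subsection{Asymmetric and irreducible topology}
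We now run the continuous trajectory on the random clock. For a bounded $C^1$ function $\phi$ with bounded derivative, integration by parts in $\zeta_k$ gives
\[
\E\phi(S_{k+1})=\E\phi(S_k)+\tau_k\E\phi'(S_{k+1}).
\]
Take $\phi(s)=\|z_k-y(s)\|^2$. Then $\phi'(s)=2\langle z_k-y(s),Ay(s)\rangle$, while
\[
\|z_{k+1}-y(s)\|^2=\phi(s)-2\tau_k\langle z_k-y(s),Az_k\rangle+\|\Delta_k\|^2 .
\]
Put $s=S_{k+1}$, take expectations and sum over $k$. For arbitrary triggering times, this gives the identity
\begin{equation}\label{ident}
\E\|z_n-y(S_n)\|^2+2\sum_{k<n}\tau_k\,\E\,\cE\big(z_k-y(S_{k+1})\big)=\sum_{k<n}\|\Delta_k\|^2 .
\end{equation}
The next theorem replaces $S_n$ by its mean.

\begin{theorem}\label{thm3}
Suppose that $\mathcal G$ is strongly connected. For arbitrary triggering times,
\begin{equation}\label{chern}
\|x(t_n)-x_c(t_n)\|\le5\Big(\sum_{k<n}\|x(t_{k+1})-x(t_k)\|^2\Big)^{1/2}.
\end{equation}
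If the triggering times are $\gamma$-admissible, then
\begin{equation}\label{dist}
\sup_{t\ge0}\|x(t)-x_c(t)\|\le5\sqrt{\frac{\gamma}{2-\gamma}}\;\|z_0\| .
\end{equation}
No coefficient smaller than $\sqrt{\gamma/2}$ is valid in (\ref{dist}) for all such graphs.
\end{theorem}
\begin{proof}
Let $t=t_n$, and let $p$ and $F$ be the density and the distribution function of $S=S_n$. For $s\le t$ and $h\ge0$, log-concavity gives
\[
p(s+h)p(t)\ge p(s)p(t+h),\qquad p(s)p(t-h)\ge p(s-h)p(t).
\]
Integrating the second inequality in $h$ gives $p(s)F(t)\ge F(s)p(t)$. Hence
\[
\int_0^tp(s)^2ds\ge\frac{p(t)}{F(t)}\int_0^tp(s)F(s)\,ds=\frac{p(t)F(t)}2 .
\]
Also $\|y(s+h)-y(s)\|\ge\|y(t+h)-y(t)\|$ for $s\le t$, because $e^{-(t-s)A}$ is a contraction.

Put $Q=\sum_{k<n}\|\Delta_k\|^2$. By (\ref{ident}), $\E\|z_n-y(S)\|^2\le Q$, so the variance of $y(S)$ is at most $Q$. Writing the variance with two independent copies of $S$, we get
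\begin{align*}
Q&\ge\int_0^\infty\!\!\int_0^\infty p(s)p(s+h)\|y(s+h)-y(s)\|^2\,dh\,ds\\
&\ge\int_0^t\frac{p(s)^2}{p(t)}\,ds\int_0^\infty p(t+h)\|y(t+h)-y(t)\|^2\,dh\\
&\ge\frac{F(t)}2\,\E\big[\|y(S)-y(t)\|^2;S>t\big].
\end{align*}
Minkowski's inequality on the event $\{S>t\}$ now yields
\[
\sqrt{1-F(t)}\;\|z_n-y(t)\|\le\sqrt Q+\sqrt{2Q/F(t)} .
\]
By Lemma \ref{clock}, $1-F(t)\ge1/e$ and $F(t)(1-F(t))\ge(e-1)/e^2$. Since $\sqrt e+\sqrt{2e^2/(e-1)}<5$, this proves (\ref{chern}). Then (\ref{dist}) follows from (\ref{energy}). The lower bound is proved in Example 2.
\end{proof}

\begin{remark}
If all the maps $I-\tau_kA$ are nonexpansive, then $\|\Delta_k\|\le\tau_k\|Az_0\|$. In our norm, (\ref{chern}) then recovers the bound of \cite{Vig} up to the factor $5$. The proof uses no property of the graph other than the positivity of $\cE$. So (\ref{dist}) also holds for reducible topologies, with the norm and the parameter $\gamma'$ of Corollary \ref{cor2}.
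\end{remark}

\subsection{Symmetric topology}
For symmetric graphs the order improves from $\sqrt\gamma$ to $\gamma$. We first treat a single mode.

\begin{lemma}\label{scalar}
Let $s_0,\dots,s_{n-1}>0$, $P_k=\prod_{j<k}(1-s_j)$, $D_k=\sum_{j\ge k}s_j$ and $\sigma=\sum_js_j^2$. Then
\[
|P_n-e^{-D_0}|\le18\Big(\sum_{k<n}\frac{s_k^2}{\sigma}(s_kP_k)^2\Big)^{1/2}+\Big(\sum_{k<n}\frac{s_k^2}{D_k^2}(s_kP_k)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\theta=\min\{\sigma,1/4\}$ and $J=\{k<n:\sum_{j<k}s_j^2\le1/4\}$, so that $\sum_{k\in J}s_k^2\ge\theta$. Recall that $\log(1-s)\ge-s-s^2$ for $0\le s\le1/2$. For $k\in J$ we have
\[
P_k\ge e^{D_k-D_0-1/4},\qquad\sigma\le\theta(1+4D_k^2)\le3\theta e^{D_k}.
\]
Moreover $\sum_ks_ke^{-D_k/2}\le\int_0^\infty e^{-u/2}du=2$, so H\"older's inequality gives
\[
\theta^3\le\Big(\sum_{k\in J}s_k^2\Big)^3\le4\sum_{k\in J}s_k^4e^{D_k}.
\]
Together these bounds give $\sum_ks_k^4P_k^2/\sigma\ge\theta^2e^{-2D_0}/(12\sqrt e)$. As $12\sqrt e<20$, the first term in the lemma is at least $4\theta e^{-D_0}$.

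If $\sigma\le1/4$, then $e^{-D_0-\sigma}\le P_n\le e^{-D_0}$, and the first term suffices. If $\sigma>1/4$, the first term is at least $e^{-D_0}$. It again suffices when all $s_k\le1$, because then $0\le P_n\le e^{-D_0}$. Otherwise, let $k$ be the last index with $s_k>1$. Then
\[
|P_n|\le s_k|P_k|e^{-D_{k+1}}\le\frac{s_k|P_k|}{1+D_{k+1}}\le\frac{s_k}{D_k}\,s_k|P_k|,
\]
which is at most the second term.
\end{proof}

\begin{theorem}\label{thm4}
Suppose that $\mathcal G$ is symmetric and connected, and that the triggering times are $\gamma$-admissible. Then
\[
\sup_{t\ge0}\|x(t)-x_c(t)\|\le22\,\gamma\,\|z_0\| .
\]
No coefficient smaller than $\gamma/20$ is valid.
\end{theorem}
\begin{proof}
Let $t=t_n$. Let $z_{k,i}$ be the coordinates of $z_k$ in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$. Apply Lemma \ref{scalar} with $s_k=\tau_k\lambda_i$. The weights $s_k^2/\sigma$ sum to one, and neither they nor $c_k=s_k^2/D_k^2=\tau_k^2/(t_n-t_k)^2$ depend on $i$. By Minkowski's inequality,
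\begin{equation}\label{split}
\|z_n-y(t_n)\|\le18\max_{k<n}\|\Delta_k\|+\Big(\sum_{k<n}c_k\|\Delta_k\|^2\Big)^{1/2}.
\end{equation}
By (\ref{adm}) and the Cauchy--Schwarz inequality, $\|\Delta_k\|\le\gamma\|z_k\|\le\gamma\|z_0\|$.

For the second term, put $h_i=2\gamma/\lambda_i$. By (\ref{adm}) again,
\[
\|\Delta_k\|^2\le2\gamma\tau_k\cE(z_k)-\|\Delta_k\|^2=\sum_i\tau_k\lambda_i(2\gamma-\tau_k\lambda_i)z_{k,i}^2\le2\gamma\sum_{i:\,\tau_k\le h_i}\tau_k\lambda_iz_{k,i}^2 .
\]
For each $h>0$,
\[
\sum_{k<n:\,\tau_k\le h}c_k\tau_k\le\sum_{k<n}\tau_k\min\Big\{1,\frac{h^2}{(t_n-t_k)^2}\Big\}\le\int_0^\infty\min\Big\{1,\frac{h^2}{u^2}\Big\}du=2h .
\]
Hence $\sum_kc_k\|\Delta_k\|^2\le8\gamma^2\sum_i\max_{k<n}z_{k,i}^2$. Since $z_{k+1,i}^2\le z_{k,i}^2+(\tau_k\lambda_iz_{k,i})^2$, (\ref{energy}) gives
\[
\sum_i\max_{k<n}z_{k,i}^2\le\|z_0\|^2+\sum_{k<n}\|\Delta_k\|^2\le2\|z_0\|^2 .
\]
So the second term in (\ref{split}) is at most $4\gamma\|z_0\|$. The lower bound is proved in Example 1.
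\end{proof}

\section{Examples}
The first two examples use the maximal rule and prove the sharpness statements above. The third compares Theorem \ref{thm2} with the usual Lyapunov estimate.

\medskip\noindent{\bf Example 1} (symmetric graphs). Consider the symmetric triangle with $a_{13}=a_{23}=1/3$ and $a_{12}=(\Lambda-1/3)/2$, where $\Lambda$ is large. The unit vectors $v_1$ and $v_2$ along $(1,1,-2)^\top$ and $(1,-1,0)^\top$ are eigenvectors of $A$ with eigenvalues $1$ and $\Lambda$. Start from $z_0=v_1+\Lambda^{-1}\sqrt{3-2\gamma}\,v_2$. As $\Lambda\to\infty$,
\[
t_1=\gamma\,\frac{1+(3-2\gamma)/\Lambda}{4-2\gamma}\to u_0,\qquad\|z_1\|^2\to1-(2-\gamma)u_0,\qquad\|y(t_1)\|^2\to e^{-2u_0},
\]
where the second limit follows from equality in (\ref{energy}). Thus $V(t_1)/V_c(t_1)\to C_\gamma$, so Theorem \ref{thm1} is sharp.

Next, for two agents with $a_{12}=a_{21}=1/2$, we have $A=I$ and $\tau_k=\gamma$. For $n=\lceil1/\gamma\rceil$ we have $1\le n\gamma\le2$, and so
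\[
\frac{\|z_n-y(t_n)\|}{\|z_0\|}=e^{-n\gamma}-(1-\gamma)^n\ge e^{-n\gamma}\big(1-e^{-n\gamma^2/2}\big)\ge e^{-2}\big(1-e^{-\gamma/2}\big)\ge\frac\gamma{20}.
\]
This is the lower bound in Theorem \ref{thm4}.

\medskip\noindent{\bf Example 2} (two parallel rings). Take $2N$ agents $(j,\pm)$, $j\in\mathbb Z_N$, with $N\ge3$. Agent $(j,\pm)$ listens to $(j+1,\pm)$ with weight $N^{3/2}$ and to $(j,\mp)$ with weight $1/2$. This digraph is balanced and strongly connected. The unit vector $v(j,\pm)=\pm1$ satisfies $Av=v$. The vectors $\cos(2\pi j/N)$ and $\sin(2\pi j/N)$, equal on both rings, span an invariant plane orthogonal to $v$. On this plane $A$ acts as multiplication by the complex number
\[
\lambda=N^{3/2}(1-e^{2\pi\mathrm i/N}),\qquad\text{where }\operatorname{Re}\lambda\to0\text{ and }|\lambda|\to\infty\text{ as }N\to\infty .
\]
Fix $b_0\in(0,1)$. Start from $z_0=\sqrt{1-b_0}\,v+w_0$, with $w_0$ in the plane and $\|w_0\|^2=b_0$. Write $z_k=\alpha_kv+w_k$ and $b_k=\|w_k\|^2$, so that $\alpha_k^2+b_k\le1$. Then
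\[
\tau_k=\gamma\,\frac{\alpha_k^2+b_k\operatorname{Re}\lambda}{\alpha_k^2+b_k|\lambda|^2},\qquad\alpha_{k+1}=(1-\tau_k)\alpha_k,\qquad b_{k+1}=|1-\tau_k\lambda|^2b_k\ge b_k-2\tau_k\operatorname{Re}\lambda .
\]
Fix $t$ and let $N\to\infty$. For large $N$ and all $t_k\le t$ we have $b_k\ge b_0/2$, hence $\tau_k\le2/(b_0|\lambda|^2)\to0$. Therefore $\cE(z_k)-(1-b_0)e^{-2t_k}\to0$ uniformly in these $k$. Equality in (\ref{energy}) and the monotonicity of $V$ now give
\[
\|z(t)\|^2\to1-(2-\gamma)\int_0^t(1-b_0)e^{-2s}ds .
\]
That is, for every fixed $t$,
\begin{equation}\label{limit}
\frac{V_c(t)}{V(0)}\to g(t):=b_0+(1-b_0)e^{-2t},\qquad\frac{V(t)}{V(0)}\to\frac\gamma2+\Big(1-\frac\gamma2\Big)g(t).
\end{equation}
In the limit, a fraction $\gamma/2$ of the disagreement that leaves $v$ is transferred to the rotating mode.

Given $\varepsilon<\varepsilon_*$, choose $b_0<\eta$ with $\gamma/2+(1-\gamma/2)b_0>\varepsilon$. By (\ref{limit}), $\mathcal T_c(\eta)$ stays bounded while $\mathcal T(\varepsilon)\to\infty$. This proves the second part of Corollary \ref{cor1}. Taking $b_0$ small and $t$ large shows that $V/V_c$ is unbounded. It also makes $\|z(t)\|-\|y(t)\|$ arbitrarily close to $\sqrt{\gamma/2}$, which is the lower bound in Theorem \ref{thm3}.

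Finally, let $\gamma_1/2<\varepsilon<\gamma_2/2$ and let $b_0$ be small. Then $\mathcal T(\varepsilon)$ stays bounded for $\gamma=\gamma_1$ and tends to infinity for $\gamma=\gamma_2$. So increasing $\gamma$ can increase the time to a given accuracy by an arbitrary factor.

\medskip\noindent{\bf Example 3} (two opposite rings). This graph is a version of the lifted walk of \cite{DHN}. Let $N\ge3$ be odd. Agent $(j,\pm)$ listens to $(j\pm1,\pm)$ with weight $1$ and to $(j,\mp)$ with weight $1/N$. The vector $v(j,\pm)=\cos(2\pi j/N)$ has $\cE(v)/\|v\|^2\le2\pi^2/N^2$. Hence estimates through the symmetrized Laplacian guarantee $V\le\frac34V(0)$ only after a time of order at least $N^2$.

On the Fourier mode $\vartheta=2\pi l/N$, $0<l<N$, the matrix $A$ acts as
\[
(1-\cos\vartheta+1/N)I-M,\qquad M=\begin{bmatrix}\mathrm i\sin\vartheta&1/N\\1/N&-\mathrm i\sin\vartheta\end{bmatrix}.
\]
Here $|\sin\vartheta|\ge2/N$. So $M^2=-\omega^2I$ with $\omega=(\sin^2\vartheta-N^{-2})^{1/2}$, and $\|M\|\le|\sin\vartheta|+1/N\le\sqrt3\,\omega$. It follows that $\|e^{tM}\|\le|\cos\omega t|+\sqrt3\,|\sin\omega t|\le2$. The mode $\vartheta=0$ contributes only the eigenvalue $2/N$. Thus $\|e^{-tA}\|\le2e^{-t/N}$ and $\mathcal T_c(1/10)\le2N$. Corollary \ref{cor1} gives $\mathcal T(3/4)\le8N$ for every initial state and every centralized rule that keeps $V$ nonincreasing.

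\section{Conclusion}
We compared centralized triggering under the bound (\ref{adm}) with continuous control from the same initial state, with constants that do not depend on the network. On connected symmetric graphs, triggering multiplies the disagreement by at most $C_\gamma\le e/2$. On strongly connected digraphs the loss is additive: a fraction $\gamma/2$ of what continuous control removes can survive for arbitrarily many times the duration of that removal, and no larger fraction can. The worst-case relative distances between the trajectories have orders $\gamma$ and $\sqrt\gamma$, respectively.

The constants $5$ and $22$ are not optimized. We also do not know whether, on every strongly connected digraph, the asymptotic decay exponent under (\ref{adm}) is at least a universal fraction of the smallest real part of an eigenvalue of $A$.

\end{document}
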